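# Choosing the Components in Mixture Importance Sampling With Control Variates: Product, Normal, and t Proposals

Claude

*Autonomous unpublished manuscript*

The proportions and control variate coefficients of a mixture importance sampler can be optimized once its components are given. This article studies what can be achieved when the components are optimized as well. For product components, we give a two-stage procedure that builds its own proposals from independent pilot draws of the target, its unnormalized density, and its full conditionals. For every target, it reaches mean absolute relative error $\varepsilon$ with work polynomial in the dimension, $1/\varepsilon$, and an oracle cost. That cost is the infimum of $p(1+\sigma^2)$ over all choices of $p$ product proposals, proportions, and coefficients, where $\sigma^2$ is the relative variance. We also bound the cost of product mixtures above and below by the information across a random split of the coordinates. At fixed accuracy, control variates then save at most a fixed power, in any dimension. For normal and multivariate $t$ components, and targets made of independent identically distributed blocks, we find the exact exponential growth rate of the optimal variance. Subexponentially many such components, with arbitrary scale matrices and unrestricted coefficients, give the same rate as the best single normal proposal.

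KEY WORDS: Curse of dimensionality; Mutual information; Normalizing constant; Pilot samples; Signed mixtures.

## 1. INTRODUCTION

Importance sampling (IS) estimates an integral $Z=\int\pi(x)dx$, with $\pi\ge0$, by averaging $\pi/q$ over draws from a proposal density $q$. Marginal likelihoods, free energies, and rare event probabilities are integrals of this type. One simple density seldom resembles the target $\pi^*=\pi/Z$ everywhere, so $q$ is often a mixture of components $q_1,\dots,q_p$.

Much is known once the components are fixed. Owen and Zhou (2000) used them as control variates, and Tan (2004) obtained the same asymptotic variance by maximum likelihood. Li, Tan, and Chen (2013) proved that this variance is convex in the mixture proportions and that a two-stage procedure attains its minimum. See also He and Owen (2014). Later work allows a growing list of control variates (Portier and Segers 2019) and adaptive sampling (Leluc et al. 2022).

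The choice of components is much less understood. Li, Tan, and Chen (2013, sec. 4.3) recommend components with a *linear* combination close to $\pi$, since the variance vanishes when $\pi$ lies in their span. Three questions follow. For which targets does a short list of such components exist? How much is gained by allowing linear instead of convex combinations? Can a competitive list be found?

Existing lower bounds do not settle these questions. They concern a given proposal used without control variates (Bengtsson, Bickel, and Li 2008; Agapiou et al. 2017; Chatterjee and Diaconis 2018). Control variate coefficients can be arbitrarily large and of either sign, so a linear combination can put its mass where no component does. Signed mixtures can indeed be exponentially more economical than positive ones for exact representation (Loconte et al. 2024).

This article gives three results.

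1. For product components and arbitrary targets, a two-stage procedure is polynomially competitive with the best components, proportions, and coefficients (Theorem 1). It requires independent pilot draws from $\pi^*$ and the full conditionals, and its guarantee is in mean absolute error.
2. For the same class, an explicit information quantity determines the cost of a given accuracy, up to fixed powers and constant changes of the accuracy (Theorem 2). The bounds are free of the dimension and hold with or without control variates.
3. For normal and $t$ components and targets with independent identically distributed blocks, we determine the exponent of the optimal variance when the number of components is subexponential (Theorem 3). Neither mixing nor control variates changes it.

Section 2 reviews the estimators and related work. Section 3 presents the procedure and its properties. Section 4 treats normal and $t$ proposals, and Section 5 gives examples. Proofs are in the Appendices.

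## 2. REVIEW OF MIXTURE IS AND RELATED TECHNIQUES

### 2.1 Mixture Sampling With Control Variates

Assume $0<Z<\infty$. A *scheme* consists of densities $q_1,\dots,q_p$, proportions $\alpha$, and coefficients $\beta\in\mathbb R^p$. Write $q_\alpha=\sum_k\alpha_kq_k$ and $v=\sum_k\beta_kq_k$, and require $\pi=v$ almost everywhere on $\{q_\alpha=0\}$. The estimator is

$$
\widehat Z=\sum_{k=1}^p\beta_k+\frac1n\sum_{j=1}^n\frac{\pi(X^{(j)})-v(X^{(j)})}{q_\alpha(X^{(j)})}. \tag{1}
$$

The draws are independent. They either all come from $q_\alpha$ or are stratified, with $n\alpha_k$ from $q_k$. Computing (1) takes $pn$ evaluations of components. A scheme with $\beta=0$ is called *plain*.

Adding a multiple of $q_\alpha$ to $v$ leaves (1) unchanged, so we may arrange that $\int v=Z$. The relative variance for one draw from $q_\alpha$ is then

$$
\sigma^2=\frac1{Z^2}\int\frac{(\pi-v)^2}{q_\alpha}\,dx. \tag{2}
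$$

The regression and likelihood estimators asymptotically attain the minimum of (2) over $\beta$. Their two-stage versions also minimize over the permitted $\alpha$. In our lower bounds, every part of a scheme may be chosen with full knowledge of $\pi$.

### 2.2 Product Proposals

In Sections 2.2–3, $x=(x_1,\dots,x_d)$ ranges over a product of standard Borel spaces, and $dx$ is a product of $\sigma$-finite measures. A coordinate may be discrete, continuous, or a block of parameters. A *product scheme* has components $q_k(x)=\prod_iq_{ki}(x_i)$ with arbitrary factors. Mean-field approximations, product kernels, and exponential tilts of independent variables have this form. Define the oracle cost

$$
K(\pi)=\inf\{p(1+\sigma^2):\text{ all product schemes}\}\in[1,\infty].
$$

Botev, L'Ecuyer, and Tuffin (2013) and Perrakis, Ntzoufras, and Tsionas (2014) used the product of the target's marginals as a proposal. The marginals can be estimated by averaging full conditionals (Gelfand and Smith 1990). Our procedure mixes products of *conditional* marginals.

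### 2.3 Information Across a Random Split

Let $X\sim\pi^*$, and let $\pi_S$ be the density of $X_S=(X_i)_{i\in S}$, with $\pi_\emptyset=1$. A *random split* is a set $S$ obtained by choosing $|S|$ uniformly from $\{0,\dots,d\}$ and then choosing uniformly among sets of that size. Write $E_S$ for the average over splits, and define

$$
\iota_S(x)=\log\frac{\pi^*(x)}{\pi_S(x_S)\pi_{S^c}(x_{S^c})},\qquad \bar\iota(x)=E_S\,\iota_S(x),
$$

$$
\Lambda(\varepsilon)=\inf\{t\ge0:P(\bar\iota(X)>t)\le\varepsilon\}.
$$

The mean of $\iota_S(X)$ is the mutual information $I(X_S;X_{S^c})$. The mean of $\bar\iota(X)$ is the neural complexity of Tononi, Sporns, and Edelman (1994), as normalized by Buzzi and Zambotti (2009).

The closest structural result is due to Austin (2020); see also Eldan (2018). By conditioning on some coordinates, Austin showed that a distribution with dual total correlation $o(d)$ is a low-information mixture of terms close to products in transportation distance. We borrow the conditioning idea. IS needs control of density ratios, however, and transportation distance does not provide it.

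## 3. TWO-STAGE PROCEDURE

### 3.1 The Algorithm

We assume the following access to the target.

- **(C1)** $\pi$ can be evaluated.
- **(C2)** Independent draws from $\pi^*$ are available.
- **(C3)** The full conditional densities $\pi^*(x_i\mid x_{-i})$ can be evaluated and sampled.

Fix integers $p\ge2$, $n$, and $T$. Given $S$, the following subroutine returns a product density on the coordinates in $S^c$.

**(a)** Draw $Y\sim\pi^*$. Set $y=Y_S$ and $U_0=Y_{S^c}$.

**(b)** For $t=1,\dots,T-1$, draw a fresh $(y',u')\sim\pi^*$, split in the same way. Set $U_t=u'$ with probability
$$
\frac12\min\left\{1,\frac{\pi(y,u')\,\pi(y',U_{t-1})}{\pi(y,U_{t-1})\,\pi(y',u')}\right\},
$$
and otherwise set $U_t=U_{t-1}$.

**(c)** Return
$$
\widehat g_S(x_{S^c}\mid y)=\prod_{i\notin S}\left\{\frac1T\sum_{t=0}^{T-1}\pi^*(x_i\mid y,U_{t,-i})\right\}.
$$

The procedure has two stages.

1. **First stage.** Let $q_1$ be any everywhere positive product density that can be evaluated and sampled. Independently for $k=2,\dots,p$, draw a random split $S$ and run the subroutine independently for $S$ and $S^c$. Let $q_k$ be the product of the two outputs.
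2. **Second stage.** Take $n$ independent draws from $q=p^{-1}\sum_kq_k$, and return $\widehat Z=n^{-1}\sum_j\pi(X^{(j)})/q(X^{(j)})$.

We make three comments on the construction.

(i) *Access.* Conditions (C1)–(C3) idealize the usual setting for computing a marginal likelihood from posterior output (Chib 1995). On finite coordinate spaces, (C3) follows from (C1) by summation. Condition (C2) cannot simply be dropped: a target supported at one unknown point of $\{0,1\}^d$ has $K(\pi)=1$.

(ii) *Conditioning.* Step (b) is an exchange move in the sense of Murray, Ghahramani, and MacKay (2006). It uses unconditional draws to explore $\pi^*(\cdot\mid y)$ and needs no normalizing constants.

(iii) *Work.* The procedure takes at most $2pT$ pilot draws. It uses $O(npTd)$ operations, counting each evaluation or draw as one.

### 3.2 Theoretical Properties

#### 3.2.1 Comparison With the Oracle

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (C1)–(C3), $K(\pi)\le K<\infty$, and $0<\varepsilon\le1/4$. If*
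$$
p,n\ge(K/\varepsilon)^C\qquad\text{and}\qquad T\ge(dK/\varepsilon)^C,
$$
*then the two-stage estimator is unbiased and $E|\widehat Z/Z-1|\le\varepsilon$.*

No smoothness, tail, or mixing condition is imposed. The procedure never identifies the oracle's components. Their existence matters only through the next bound.

**Proposition 1.** *For every target and every $S$,*
$$
Ee^{\iota_S(X)/3}\le\{5K(\pi)\}^{1/3}.
$$
*In particular, every product scheme satisfies $p(1+\sigma^2)\ge\frac15\exp I(X_S;X_{S^c})$.*

*Remark 1.* The proof gives explicit but large exponents. Theorem 1 establishes polynomial complexity and is not intended as a tuning rule. It does not bound the variance of the two-stage estimator.

#### 3.2.2 The Cost of the Best Product Mixture

The next result needs none of (C1)–(C3).

**Theorem 2.** *The following hold for every target and every $d$.*

*(a) If a product scheme with sample size $n$ has $E|\widehat Z/Z-1|\le\varepsilon$, where $0<\varepsilon\le1/10$, then*
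$$
pn\ge\tfrac18\varepsilon^2e^{\Lambda(9\varepsilon)}.
$$

*(b) If $0<\varepsilon\le1/4$ and $p,n\ge16(2/\varepsilon)^9e^{5\Lambda(\varepsilon)}$, then some plain product scheme with $p$ equally weighted components has $E|\widehat Z/Z-1|\le6\varepsilon$.*

**Corollary 1.** *Suppose a product scheme with $p$ components and $n$ draws has mean absolute relative error at most $\varepsilon\le1/54$. Then some plain product scheme with $\lceil(pn)^5\varepsilon^{-19}\rceil$ components, and as many draws, has error at most $54\varepsilon$.*

*Remark 2.* Chatterjee and Diaconis (2018) read the sample size for a given $q$ from the distribution of $\log(\pi^*/q)$. Theorem 2 is a counterpart after optimizing over all product mixtures, and it involves only the target.

*Remark 3.* Some gap between the powers of $e^\Lambda$ is unavoidable. Let $X_1=\dots=X_d$ be uniform on $M$ points, so that $\bar\iota=\frac{d-1}{d+1}\log M$. The choice $p=M$, $n=1$ is exact. The proof of (a), applied to one fixed split, shows that $pn\ge\varepsilon^2M/8$ is necessary. At fixed accuracy, the cost is thus of order $e^{3\Lambda}$ for $d=2$, and the power tends to 1 as $d$ grows.

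*Remark 4.* Part (a) concerns fixed coefficients, including the optimal ones. Estimators with fitted coefficients are covered through their asymptotic variance, by Proposition 1. Control variates can still give large gains at high precision, since Corollary 1 contains powers of $1/\varepsilon$.

## 4. EXTENSION TO NORMAL AND t PROPOSALS

Correlated normal and $t$ densities are not products, and they require a different argument. Let $\mathcal N_d$ be the class of densities
$$
\int N(x;b,w\Sigma)\,\nu(dw)
$$
on $\mathbb R^d$, where $b$ is arbitrary, $\Sigma$ is positive definite, and $\nu$ is a probability measure on $(0,\infty)$. It contains all nonsingular normal and multivariate $t$ densities.

Let $f$ be any density on $\mathbb R^m$, and let $\pi^*=f^{\otimes N}$, so that $d=mN$. Define
$$
R(f)=\inf\left\{\log\int f^2/g:\ g\text{ is a normal density on }\mathbb R^m\right\}\in[0,\infty].
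$$

**Theorem 3.** *If $f$ is not normal, then $R(f)>0$. Moreover, for each $\rho<R(f)$ there is $c>0$ such that, for all large $N$, every scheme with at most $e^{cN}$ components from $\mathcal N_d$ has*
$$
\sigma^2\ge e^{\rho N}.
$$
*Consequently, for any $f$ and any positive integers $p_N=e^{o(N)}$, the infimum $\sigma_N^2$ of (2) over schemes with $p_N$ components from $\mathcal N_d$ satisfies*
$$
\lim_{N\to\infty}\frac1N\log(1+\sigma_N^2)=R(f).
$$

*Remark 5.* The single proposal $g^{\otimes N}$ gives $1+\sigma^2=(\int f^2/g)^N$. Thus many components, dense scale matrices, heavy tails, and optimal control variates together do not improve the exponent. By invariance, the theorem also holds for invertible affine images of $f^{\otimes N}$.

*Remark 6.* The difficulty lies in the unrestricted coefficients. We show that a smaller variance would force smoothed versions of $v$ and $\pi$ to agree, along with exponentially many derivatives, on most of a suitable region. A short sum of normal densities has too few linearly independent derivatives for this. The dimension count adapts the method of shifted partial derivatives from algebraic complexity (Kayal 2012).

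## 5. EXAMPLES

*Example 1 (Signed mixtures).* If $\pi\ge0$ is a linear combination of $p$ product densities, then $K(\pi)\le p$, however severe the cancellation. Under (C1)–(C3), Theorem 1 constructs a plain scheme with $\lceil(p/\varepsilon)^C\rceil$ components and draws. This number does not depend on $d$.

*Example 2 (Rare events).* On $\{0,\dots,M\}^d$, let $\pi(x)=\psi(\sum_ix_i)\prod_if_i(x_i)$ with $\psi\ge0$. By Vandermonde interpolation, $\psi$ is a linear combination of $dM+1$ exponentials. Hence $K(\pi)\le dM+1$, however small $Z$ is. The procedure does not need to know this structure.

*Example 3 (Neither class dominates).* Let $\pi^*$ be a stationary normal autoregression of order one, with coefficient $a\ne0$ and unit innovation variance. Its precision matrix $\Omega$ is tridiagonal. For the odd coordinates $S$,
$$
I(X_S;X_{S^c})=\frac12\log\frac{\prod_i\Omega_{ii}}{\det\Omega}\ge\frac{d-2}2\log(1+a^2).
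$$
Every product scheme therefore has $p(1+\sigma^2)\ge(1+a^2)^{(d-2)/2}/5$, although one normal proposal is exact.

Conversely, a product of univariate $t$ densities has $K(\pi)=1$ and $R(f)=\infty$. Subexponentially many normal or multivariate $t$ proposals then have superexponential variance.

## 6. SUMMARY

For product proposals, information across splits determines the cost of a fixed accuracy up to fixed powers. Under (C1)–(C3), a pilot stage finds components that are polynomially competitive with the oracle. For normal and $t$ proposals and independent identically distributed blocks, subexponential mixtures with control variates have the variance exponent of one normal proposal. We leave open a variance version of Corollary 1 and its analog for normal proposals with arbitrary targets.

## APPENDIX A. PROOF OF RESULTS IN SECTION 3

We take $Z=1$ and write $\pi$ for $\pi^*$. With probability one, all marginal densities are positive and finite at $X$. We use the convention $0/0=0$.

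**Lemma 1.** *Let $v$ and $w\ge0$ lie in the span of $p$ product densities, and let $u=|v|+w$ have positive integral. For each $S$ there are probability densities $\rho_S$ and $\rho'_S$ such that, almost everywhere,*
$$
u(x)\le p\,\|u\|_1\,\rho_S(x_S)\rho'_S(x_{S^c}).
$$

*Proof.* The $S$-marginals of the components span a subspace of $L^1$ of dimension $r\le p$. By Auerbach's lemma (Lindenstrauss and Tzafriri 1977, Proposition 1.c.3), this subspace has a basis $a_1,\dots,a_r$ of unit vectors whose coordinate functionals have norm one. Put $\rho_S=r^{-1}\sum_j|a_j|$. Every $a$ in the subspace then satisfies $|a|\le p\|a\|_1\rho_S$. Apply this to $v(\cdot,x_{S^c})$ and $w(\cdot,x_{S^c})$, and add the two bounds. Take $\rho'_S$ to be the $S^c$-marginal of $u/\|u\|_1$. □

**Proof of Proposition 1.** Take a scheme with $\int v=1$ and $\sigma<\infty$. Put $r=\pi-v$ and $u=|v|+\sigma q_\alpha$. Then $\|r\|_1\le\sigma$, $\|v\|_1\le1+\sigma$, and $\|u\|_1\le1+2\sigma$.

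If $\sigma>0$, the Cauchy–Schwarz inequality gives $\pi^2\le u\{|v|+r^2/(\sigma q_\alpha)\}$. Hence $\int\pi^2/u\le1+2\sigma$, which also holds when $\sigma=0$. By Lemma 1,
$$
E\frac{\pi(X)}{\rho_S(X_S)\rho'_S(X_{S^c})}\le p(1+2\sigma)^2\le5p(1+\sigma^2).
$$
Now $e^{\iota_S}$ is the product of $\pi/(\rho_S\rho'_S)$, $\rho_S/\pi_S$, and $\rho'_S/\pi_{S^c}$. The last two have means at most one. Hölder's inequality and an infimum over schemes give the first claim. Jensen's inequality gives the second. □

**Proof of Theorem 2(a).** Let $Q_j$ be the density of $X^{(j)}$, so that $\sum_jQ_j=nq_\alpha$. Put $\xi=(\pi-v)/(nq_\alpha)$, $m_j=\int\xi Q_j$, and $v'=v+\sum_jm_jQ_j$. Then
$$
\pi-v'=\sum_j(\xi-m_j)Q_j,\qquad \widehat Z-1=\sum_j\eta_j,
$$
where the variables $\eta_j=\xi(X^{(j)})-m_j$ are independent and centered.

With independent random signs $s_j$, symmetrization gives
$$
E\max_j|\eta_j|\le E\Big|\sum_js_j\eta_j\Big|\le2\varepsilon.
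$$
In particular, $P(\max_j|\eta_j|\le1)\ge1-2\varepsilon$. Consider the disjoint events on which exactly one $|\eta_j|$ exceeds 1. By independence,
$$
(1-2\varepsilon)\sum_jE\big[|\eta_j|1\{|\eta_j|>1\}\big]\le2\varepsilon.
$$
Therefore $|\pi-v'|\le nq_\alpha+b$ for some function $b\ge0$ with $\int b\le4\varepsilon$.

Put $u=|v'|+nq_\alpha$. Then $\|u\|_1\le4n$ and $\pi\le u+b$. On $\{\pi>2u\}$ we have $\pi\le2b$, so this set has probability at most $8\varepsilon$. Outside it, Lemma 1 gives
$$
\bar\iota\le\log(8pn)+D,\qquad D=E_S\log\frac{\rho_S\rho'_S}{\pi_S\pi_{S^c}}.
$$
The Jensen and Cauchy–Schwarz inequalities give $Ee^{D(X)/2}\le1$. Thus $P\{D(X)>2\log(1/\varepsilon)\}\le\varepsilon$, and $\Lambda(9\varepsilon)\le\log(8pn/\varepsilon^2)$. □

For the upper bounds, define
$$
g_S(x_{S^c}\mid x_S)=\prod_{i\notin S}\pi(x_i\mid x_S),\qquad
\tau_S(x)=\log\frac{\pi(x_{S^c}\mid x_S)}{g_S(x_{S^c}\mid x_S)}.
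$$
Both $\iota_S$ and $\tau_S$ are log ratios of $\pi$ to a probability density. Hence
$$
Ee^{-\iota_S(X)}\le1,\qquad Ee^{-\tau_S(X)}\le1. \tag{A.1}
$$

**Lemma 2.** *For $\pi$-almost every $x$, $E_S\tau_S(x)=\bar\iota(x)$.*

*Proof.* Let $F_k$ be the average of $\log\pi_S(x_S)$ over $|S|=k$, so that $F_0=0$. The corresponding average of $\log g_S$ is $(d-k)(F_{k+1}-F_k)$ for $k<d$, and zero for $k=d$. Summation by parts gives
$$
\sum_{k=0}^{d-1}(d-k)(F_{k+1}-F_k)=\sum_{k=0}^dF_k.
$$
Since $S$ and $S^c$ have the same distribution, $E_S\log g_S=E_S\log\pi_{S^c}$. Finally, $\tau_S-\iota_S=\log\pi_{S^c}-\log g_S$. □

In expectation, this is an elementary identity for the entropy averages of Han (1978). Related calculations are used for masked diffusion samplers (Chen, Cong, and Li 2025; Lavenant and Zanella 2025). We combine the pointwise form with a random covering argument in the spirit of Wyner (1975).

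**Lemma 3.** *Run the procedure with arbitrary random product densities $\widehat g_S(\cdot\mid y)$ as outputs, still drawing $y\sim\pi_S$. Define*
$$
\theta_S(x)=P\{\widehat g_S(x_{S^c}\mid x_S)\ge\tfrac12g_S(x_{S^c}\mid x_S)\}.
$$
*Let $0<\varepsilon\le1/4$ and $\Lambda=\Lambda(\varepsilon)$.*

*(i) If $\widehat g_S=g_S$ for all $S$ and $p,n\ge16e^{5\Lambda}(2/\varepsilon)^9$, then $E|\widehat Z-1|\le6\varepsilon$.*

*(ii) If $E\{1-\theta_S(X)\}\le\varepsilon/24$ for all $S$ and $p,n\ge20e^{6\Lambda}(2/\varepsilon)^{11}$, then $E|\widehat Z-1|\le8\varepsilon$.*

*Proof.* We first bound $\omega(x)=E\min\{q_2(x)/\pi(x),1\}$ from below. With $Y\sim\pi_S$, put
$$
a_S(x)=E\min\{\widehat g_S(x_{S^c}\mid Y)/\pi_{S^c}(x_{S^c}),1\}.
$$
The two halves of $q_2$ are independent given $S$, and $\pi=e^{\iota_S}\pi_S\pi_{S^c}$. Therefore
$$
\omega\ge E_S\big[e^{-(\iota_S)_+}a_Sa_{S^c}\big]. \tag{A.2}
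$$

Let $w_S=1\{\theta_S\ge1/2\}e^{-\max(\iota_S,\tau_S)}$. We have $g_S/\pi_{S^c}=e^{\iota_S-\tau_S}$, and the conditional density of $X_S$ given $X_{S^c}$ is $e^{\iota_S}\pi_S$. A change of measure gives
$$
a_S(X)\ge\tfrac14E\{w_S(X)\mid X_{S^c}\}.
$$
Put $\zeta_S=w_S/E(w_S\mid X_{S^c})$, so that $E\zeta_S\le1$. Define the nonnegative variable
$$
V_S=3(\iota_S)_++(\tau_S)_++(\tau_{S^c})_++(\log\zeta_S)_++(\log\zeta_{S^c})_+.
$$
When $\theta_S$ and $\theta_{S^c}$ are both at least $1/2$, the integrand in (A.2) is at least $e^{-V_S}/16$. Let $s(x)$ be the probability of such splits. Jensen's inequality, conditional on them, gives
$$
\omega\ge\frac s{16}\exp(-E_SV_S/s)\qquad\text{when }s>0. \tag{A.3}
$$

The difference $V_S-3\iota_S-\tau_S-\tau_{S^c}$ is a sum of seven terms, counting $(-\iota_S)_+$ three times. By (A.1) and $E\zeta_S\le1$, the exponential of each term has mean at most 2. Lemma 2 and convexity give
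$$
E\exp\{(E_SV_S-5\bar\iota)/7\}\le2.
$$
Hence $E_SV_S\le5\Lambda+7\log(2/\varepsilon)$ with probability at least $1-2\varepsilon$.

In case (i), $s=1$. By (A.3),
$$
P\{\omega(X)<1/M\}\le2\varepsilon\qquad\text{for }M=16e^{5\Lambda}(2/\varepsilon)^7.
$$
In case (ii), Markov's inequality gives $E(1-s)\le\varepsilon/6$ and then $P(s<5/6)\le\varepsilon$. Thus
$$
P\{\omega(X)<1/M\}\le3\varepsilon\qquad\text{for }M=20e^{6\Lambda}(2/\varepsilon)^9.
$$
In both cases $p,n\ge4M/\varepsilon^2$.

Fix $x$ with $\omega(x)\ge1/M$. The sum $\sum_{k\ge2}\min\{q_k(x)/\pi(x),1\}$ has mean at least $p/(2M)$ and variance at most its mean. By Chebyshev's inequality, $P\{\pi(x)>4Mq(x)\}\le8M/p$.

Given $q$, split the weights according to whether $\pi/q\le4M$. The bounded part has second moment at most $4M$. The other part contributes at most twice its mean to the mean absolute error. Averaging over $q$ gives
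$$
E|\widehat Z-1|\le(4M/n)^{1/2}+16M/p+2P\{\omega(X)<1/M\}.
$$
The first two terms are each at most $\varepsilon$. □

**Proof of Theorem 2(b) and Corollary 1.** Some realization of the components in Lemma 3(i) has error at most $6\varepsilon$. This proves (b). For the corollary, part (a) gives $e^{\Lambda(9\varepsilon)}\le8pn/\varepsilon^2$. Apply (b) at level $9\varepsilon$ and use $16\cdot8^5(2/9)^9<1$. □

**Lemma 4.** *Suppose $Ee^{\iota_S(X)/3}\le\kappa^{1/3}$ for all $S$, where $\kappa\ge1$. If $0<\eta<1$ and $T\ge2\kappa^{18}\eta^{-80}$, then the subroutine satisfies $E\{1-\theta_S(X)\}\le14d\eta$ for every $S$.*

*Proof.* Fix $S$ and put $\ell(y,u)=\pi(y,u)/\{\pi_S(y)\pi_{S^c}(u)\}$. Set
$$
a=\eta^{10}/\kappa^2,\qquad L=\kappa/a^3,\qquad \gamma=a/(2L^2).
$$
Then $T\ge1/(\gamma a)$, and Markov's inequality gives $P\{\ell(X)>L\}\le a$.

*Step 1: Most pairs of states communicate.* Given $y$, the chain has move density $\pi(u'\mid y)W(y,u,u')$, where
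$$
W(y,u,u')=\frac12\int\min\left\{\frac{\ell(y',u)}{\ell(y,u)},\frac{\ell(y',u')}{\ell(y,u')}\right\}\pi_S(y')\,dy'.
$$
This is symmetric in $u$ and $u'$. The transition operator $P_y$ is therefore reversible for $\pi(\cdot\mid y)$, and the chain starts in stationarity. The factor $1/2$ ensures that $0\le P_y\le I$ as an operator.

Let $O(u,u')=\int\min\{\ell(y',u),\ell(y',u')\}\pi_S(y')dy'$. On the event $B=\{\ell(y,u)\le L,\ \ell(y,u')\le L\}$, we have $W\ge O/(2L)$.

Draw $y\sim\pi_S$, and then draw $u,u'$ independently from $\pi(\cdot\mid y)$. This triple has density $\ell(y,u)\ell(y,u')$ relative to $\pi_S\otimes\pi_{S^c}\otimes\pi_{S^c}$. On $B$, that density is at most $L\min\{\ell(y,u),\ell(y,u')\}$. Integrating first over $y$ gives $E(1_B/W)\le2L^2$. Thus $b(y)=P(W<\gamma\mid y)$ satisfies
$$
Eb(y)\le2a+2L^2\gamma=3a.
$$

*Step 2: Averages of bounded functions.* Fix $y$ and use the inner product of $L^2(\pi(\cdot\mid y))$. For $h$ with values in $[0,1]$, split $\operatorname{var}(h)=\frac12E\{h(u)-h(u')\}^2$ according to whether $W\ge\gamma$. This gives
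$$
\operatorname{var}(h)\le\gamma^{-1}\langle h,(I-P_y)h\rangle+b(y)/2, \tag{A.4}
$$
a weak Poincaré inequality in the sense of Röckner and Wang (2001).

The autocovariances $c_t$ of $h(U_t)$ are nonnegative and nonincreasing, and $c_0\le1/4$. Applying (A.4) to $P_y^th$ gives $c_{2t}\le(c_{2t}-c_{2t+1})/\gamma+b(y)/2$. Consequently,
$$
\operatorname{var}\Big\{\frac1T\sum_{t<T}h(U_t)\Bigm|y\Big\}\le\frac4T\sum_{t<T}c_{2t}\le\frac1{\gamma T}+2b(y)=:\Delta(y)^2.
$$
Moreover, $E\Delta(y)\le\sqrt{7a}\le3\sqrt a$.

*Step 3: The conditional marginals.* For $i\notin S$, let $h_z(u)=\pi(z\mid y,u_{-i})/\pi(z\mid y)$, where both densities refer to coordinate $i$. Its mean under $\pi(\cdot\mid y)$ is one.

Run the chain at $y=X_S$, conditionally independently of $X_{S^c}$, and put $D_i=T^{-1}\sum_{t<T}h_{X_i}(U_t)$. Truncate $h_z$ at $H=\kappa/\eta^4$ and apply Step 2. Integrating over $y$ and $z\sim\pi(z\mid y)$ gives
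$$
E|D_i-1|\le3H\sqrt a+2P\left\{\frac{\pi(X_i\mid X_{-i})}{\pi(X_i\mid X_S)}>H\right\}.
$$
The ratio inside the probability is the product of $e^{\iota_{\{i\}}(X)}$ and $\pi_{\{i\}}(X_i)/\pi(X_i\mid X_S)$. The first factor exceeds $\kappa/\eta^3$ with probability at most $\eta$. The second has mean at most one, so it exceeds $1/\eta$ with probability at most $\eta$. Since $H\sqrt a=\eta$, we obtain $E|D_i-1|\le7\eta$.

Finally, $\widehat g_S/g_S=\prod_{i\notin S}D_i\ge1-\sum_{i\notin S}|D_i-1|$. Markov's inequality completes the proof. □

**Proof of Theorem 1.** The estimator is unbiased because $q>0$. Put $\kappa=5K$. Proposition 1 and Jensen's inequality give $Ee^{\bar\iota(X)/3}\le\kappa^{1/3}$, so $e^{\Lambda(\varepsilon)}\le\kappa/\varepsilon^3$.

Apply Lemma 4 with $\eta=\varepsilon/(336d)$, and then Lemma 3(ii). The error is at most $8\varepsilon$ whenever
$$
p,n\ge20\cdot2^{11}\kappa^6\varepsilon^{-29},\qquad T\ge2\kappa^{18}(336d/\varepsilon)^{80}.
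$$
Replace $\varepsilon$ by $\varepsilon/8$. Since $K/\varepsilon\ge4$, the numerical factors can be absorbed into the exponent $C$. □

## APPENDIX B. PROOF OF THEOREM 3

Take $Z=1$ and suppose that $f$ is not normal. Write $\phi_h$ for the centered normal density with covariance $h^2I$, and $\phi_D$ for the one with covariance matrix $D$.

*Step 1: A test distribution.* Suppose the parameters of normal densities $g_j$ on $\mathbb R^m$ leave every compact set of nonsingular parameters. Every subsequence has a further subsequence along which the mass either leaves every cube or concentrates on slabs of vanishing width. By the Cauchy–Schwarz inequality,
$$
\int_Q\sqrt{g_j}\to0\qquad\text{for every cube }Q. \tag{B.1}
$$
Thus any sequence of normal densities has a subsequence that converges almost everywhere to a normal density or to zero. By Fatou's lemma, the infimum defining $R(f)$ is attained when it is finite. Since $\int f^2/g=1$ only when $f=g$, we have $R(f)>0$.

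Put $F_h=f*\phi_h$, $Q_h=[-1/h,1/h]^m$, and
$$
R_h=\inf_{g\text{ normal}}\log\int_{Q_h}F_h^2/g.
$$
This number is finite, and the same argument shows that it is attained. Since $F_h\to f$ almost everywhere, that argument applied to the minimizers gives $\liminf_{h\to0}R_h\ge R(f)$.

Fix $h$ such that $R_h=\rho+4\eta$ with $\eta>0$. Write $F=F_h$ and $Q=Q_h$, and let $g_0$ be a minimizer. Define the probability density
$$
\mu=e^{-R_h}(F^2/g_0)1_Q.
$$
Differentiating in the natural parameters of $g_0$ shows that $\mu$ and $g_0$ have the same first and second moments. Hence, for every normal $g$,
$$
\int\mu\log(g/g_0)=\int g_0\log(g/g_0)\le0. \tag{B.2}
$$
Let $Y\sim\mu^{\otimes N}$, $G_0=g_0^{\otimes N}$, and $\Pi=F^{\otimes N}=\pi*\phi_h$. On $Q^N$,
$$
\Pi^2=e^{NR_h}\mu^{\otimes N}G_0. \tag{B.3}
$$
Below, $A$ is a sufficiently large integer depending only on $f$ and $h$.

*Step 2: No component is much larger than $G_0$ at $Y$.* For every normal $g$ on $\mathbb R^m$ and $0<s\le1/2$,
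$$
\int\mu\,(g/g_0)^s\le e^{As^2}.
$$
Outside a compact parameter set, (B.1) bounds the integral by 1 at $s=1/2$, and Jensen's inequality extends this to smaller $s$. On that compact set, $\log(g/g_0)$ is uniformly bounded on $Q$, so (B.2) and Hoeffding's lemma apply.

A normal density $G$ on $\mathbb R^d$ factors into normal conditional densities of successive blocks. Integrating the last block first gives $E\{G(Y)/G_0(Y)\}^s\le e^{ANs^2}$. Taking $s$ small, we obtain $c_1>0$, independent of $G$ and $N$, such that
$$
P\{G(Y)>e^{\eta N}G_0(Y)\}\le e^{-c_1N}. \tag{B.4}
$$

Now let $q\in\mathcal N_d$ and $D\succeq h^2I$. Then $q*\phi_D$ is a mixture of the densities $\Gamma_w=N(\cdot\,;b,w\Sigma+D)$. The function
$$
\psi(w)=\tfrac12\log\{\det(w\Sigma+D)/\det D\}
$$
increases continuously from zero to infinity. Define $w_j$ by $\psi(w_j)=j$.

For $w_{j-1}\le w\le w_j$, we have $\Gamma_w\le e\Gamma_{w_j}$. Also $\Gamma_w\le h^{-d}e^{-\psi(w)}$, which is at most $G_0$ on $Q^N$ once $\psi(w)\ge AN$. Applying (B.4) at $w_1,\dots,w_{AN}$ gives
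$$
P\{(q*\phi_D)(Y)>e^{\eta N+1}G_0(Y)\}\le ANe^{-c_1N}. \tag{B.5}
$$

*Step 3: The target has many independent derivatives.* The density $F$ is positive and real analytic. Its characteristic function shows that it is not normal. Hence some $\partial_jF/F$ is not affine on $Q$.

Apply Gram–Schmidt in $L^2(\mu)$ to $1,y_1,\dots,y_m,\partial_jF/F$. We obtain operators $L_0,\dots,L_m$, each a multiple of $\partial_j$ plus multiplication by an affine function. The functions $L_aF/F$ are orthonormal, centered, and bounded on $Q$.

Let $k=\lfloor\lambda N\rfloor$, where $0<\lambda<1/(m+2)$ will be chosen below. An index $I$ consists of a set $J$ of $k$ blocks and one of the operators $L_a$ for each block in $J$. Let $L_I$ be the product of these operators, each acting on its own block. The number of indices is
$$
M=\binom Nk(m+1)^k.
$$
By independence of the blocks, the functions $e_I=L_I\Pi/\Pi$ are orthonormal in $L^2(\mu^{\otimes N})$. They are bounded by $A^k$ on $Q^N$.

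*Step 4: A small variance transfers this independence to $v$.* Suppose a scheme has $\int v=1$, $p\le e^{c_1N/2}$, and $\sigma^2<e^{\rho N}$. Put $r=\pi-v$ and $\delta_I=L_I(r*\phi_h)/\Pi$.

For $y\in Q$ and $x\in\mathbb R^m$, with $L_a$ acting on $y$, we have $|L_a\phi_h(y-x)|\le A\phi_{2h}(y-x)$. Let $D_J$ be diagonal, with entries $4h^2$ on the blocks in $J$ and $h^2$ elsewhere. Then $|L_I(r*\phi_h)|\le A^k\,|r|*\phi_{D_J}$ on $Q^N$. The Cauchy–Schwarz inequality and (B.3) give
$$
\delta_I^2\le A^{2k}e^{-NR_h}\cdot\frac{(r^2/q_\alpha)*\phi_{D_J}}{\mu^{\otimes N}}\cdot\frac{q_\alpha*\phi_{D_J}}{G_0}.
$$
The first ratio has mean at most $\sigma^2$ at $Y$.

Let $B$ be the event that, for every $J$, the first ratio is at most $e^{(\rho+\eta)N}$ and the second is at most $e^{\eta N+1}$. On $B$, every $|\delta_I|$ is at most $2A^ke^{-\eta N}$. Markov's inequality and (B.5) give
$$
P(B^c)\le\binom Nk\big(e^{-\eta N}+ANe^{-c_1N/2}\big).
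$$
For any unit vector $(z_I)$, it follows that
$$
\Big\|1_B\sum_Iz_I(e_I-\delta_I)\Big\|_{L^2(\mu^{\otimes N})}\ge1-\sqrt M\,A^k\big\{P(B^c)^{1/2}+2e^{-\eta N}\big\}. \tag{B.6}
$$
The exponential growth rates of $\binom Nk$, $M$, and $A^k$ tend to zero with $\lambda$. Fix $\lambda$ so small that the right side of (B.6) tends to one. This choice and the convergence are uniform over the schemes under consideration.

Since $e_I-\delta_I=L_I(v*\phi_h)/\Pi$, the $M$ functions $L_I(v*\phi_h)$ are linearly independent for all large $N$.

*Step 5: Each component supplies few dimensions.* Write a smoothed component as $\int\Gamma_w\,\nu(dw)$, where $\Gamma_w$ has covariance $w\Sigma+h^2I$. Its determinant $\Delta(w)$ is a polynomial of degree $d$, positive on $[0,\infty)$. Cramer's rule and induction on the number of operators give
$$
L_I\Gamma_w(y)=\Delta(w)^{-k}P_I(y,w)\Gamma_w(y),
$$
where the polynomial $P_I$ has degree at most $k$ in $y$ and at most $dk$ in $w$.

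We may differentiate under the integral because the covariances are bounded below. Therefore $L_I$ maps the smoothed component into the span of
$$
y^\gamma\int w^j\Delta(w)^{-k}\Gamma_w(y)\,\nu(dw),\qquad |\gamma|\le k,\quad 0\le j\le dk.
$$
These integrals are finite because $w^j\Delta(w)^{-k}$ is bounded. The span does not depend on $I$. Summing over components and using Step 4, we obtain
$$
M\le p(dk+1)\binom{d+k}k,
$$
whatever the coefficients $\beta$ may be. Hence
$$
p(dk+1)\ge\left\{\frac{(m+1)(N-k)}{mN+k}\right\}^k\ge\left\{\frac{(m+1)(1-\lambda)}{m+\lambda}\right\}^{\lfloor\lambda N\rfloor}.
$$
The last base exceeds one because $\lambda<1/(m+2)$. For small enough $c\le c_1/2$ and large $N$, this is incompatible with $p\le e^{cN}$. The lower bound follows.

The proposals $g^{\otimes N}$ give the matching upper bound for the limit. If $f$ is normal, the limit is zero because one proposal is exact. □
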